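# Near-best subset selection in polynomial time for the growth curve model with a totally positive profile matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The profile matrix of a growth curve model can become severely ill-conditioned as the number $q$ of candidate terms grows, and the usual guarantees for penalized and stepwise selection are then lost. We show that total positivity can take the place of good conditioning. Suppose that the $p\times q$ profile matrix has nonnegative minors and that any $\min(p,q)$ of its columns are linearly independent. Powers of distinct positive time points are an example. For every nonnegative convex loss that is additive over time points, a deterministic procedure using polynomially many model fits matches best subset selection, except that the penalty per term is inflated by a factor $O(H\log^2q)$. Here $H$ is logarithmic in the ratio of the null loss to the penalty. No eigenvalue of the profile matrix enters, and the coefficients may have any signs. The proof rests on a new inequality for fits separated by a block of intermediate columns. Under sub-Gaussian errors, a well-conditioned working correlation and a sparse eigenvalue condition on the explanatory variables alone, a weighted least squares version attains the best subset prediction bound up to logarithmic factors in the dimensions and the signal size. It has the oracle property under an additional separation condition.

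## 1. Introduction

The growth curve model of Potthoff and Roy [18] describes repeated measurements through known functions of time, with coefficients that depend on characteristics of the individuals. It has the form

$$Y=X\Theta Z^\top+\mathcal E. \tag{1.1}$$

Here $Y$ contains $p$ measurements on each of $n$ individuals, $X$ is an $n\times m$ matrix of explanatory variables, $Z$ is a $p\times q$ profile matrix, $\Theta$ is unknown and $\mathcal E$ is the error matrix. The columns of $Z$ are most often powers of time. To determine the model, one must decide which variables, which profile terms and which individual coefficients to retain.

Satoh et al. [20] treated the choice of degree by $C_p$ and AIC. Hu, Xin and You [10] avoided a search over subsets by placing the SCAD penalty [8] on the rows, columns and entries of $\Theta$. For fixed dimensions, they showed that some local minimizer has the oracle property. They left open the case in which the number of time points and the degree grow.

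A basic obstacle in that case is that $Z$ is a Vandermonde matrix, whose columns are nearly collinear. Exhaustive selection still predicts well under collinearity [2], but it examines exponentially many models. The guarantees for forward selection depend on a condition number or a submodularity ratio [5,15,22]. Under standard complexity assumptions, no efficient method is comparable to exhaustive selection on all designs [9,25].

Several authors have therefore looked for structure that makes selection tractable. Das and Kempe [4] considered banded and tree-structured covariances. Kelner et al. treated Gaussian designs whose dependency graph has small treewidth [12] or whose covariance has few outlying eigenvalues [13]. Ostrovskii [16] gave a tractable near-minimax estimator for sums of exponentials on an equispaced grid. Chebyshev systems and total positivity have been used to recover sparse combinations with *nonnegative* coefficients [7,21].

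In this paper we use only the signs of the minors of $Z$ and a rank condition. Our contributions are the following.

1. We prove that a linear combination of columns can be split, without cancellation at any time point, across a sufficiently long block of intermediate columns. This gives a substitute for submodularity that holds for every additive convex loss.
2. We deduce a polynomial-time approximation to best subset selection. In effect, the conditioning factor in the classical bound for greedy approximation [15] is replaced by $\log^2q$, and the loss need not be smooth or strongly convex.
3. For model (1.1), under conditions on $X$ and on the errors, we obtain a finite-sample prediction bound in which $p$ and $q$ may exceed $n$. Under a further separation condition we obtain the oracle property.

To our knowledge, no such approximation was known for general totally positive designs with signed coefficients, even for least squares.

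The proofs borrow several ideas. The splitting combines Rockafellar's decomposition into elementary vectors [19] with the three-term recurrence for generalized divided differences [14]. A related comparison, for approximating one member of a Descartes system by others, is due to Smith [23]. The search adapts the recursive greedy method of Chekuri and Pál [3] and uses decreasing thresholds as in [1]. Recursive separators were applied to sparse regression in [12], where they come from conditional independence. No conditional independence is available here.

Section 2 presents the splitting theorem, and Section 3 the selection procedure. Weighted least squares estimation in (1.1) is studied in Section 4. Section 5 contains concluding remarks, and all proofs are in the Appendix.

## 2. A separator inequality for totally positive profile matrices

We regard the columns $z_1,\dots,z_q$ of $Z$ as functions on the time points $t_1<\dots<t_p$. For $J\subset[q]=\{1,\dots,q\}$, let $E_J$ be the span of $\{z_j:j\in J\}$ and $P_J$ the orthogonal projection onto it. We write $L<M$ if every element of $L$ is smaller than every element of $M$.

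**Assumption A.** All minors of $Z$ are nonnegative, and any $\min(p,q)$ columns of $Z$ are linearly independent.

For any real $\alpha_1<\dots<\alpha_q$, all minors are positive when $z_j(t)$ is one of

$$t^{\alpha_j}\ \ (t>0),\qquad e^{\alpha_jt},\qquad e^{-(t-\alpha_j)^2},\qquad \frac1{1+e^{\alpha_j-t}},\qquad \exp(-e^{\alpha_j-t}).$$

These give polynomial or fractional polynomial, exponential, Gaussian, logistic and Gompertz profiles. Truncated powers $(t-\alpha_j)_+^k$ and B-splines of any order satisfy Assumption A when $Z$ has full column rank; see [11,17]. Multiplying rows or columns by positive numbers preserves the assumption.

Let $\phi_t:\mathbb R\to[0,\infty)$ be convex for each time point $t$, and define

$$Q(J)=\inf_{f\in E_J}\sum_t\phi_t(f(t)),\qquad \Gamma(T\mid C)=Q(C)-Q(C\cup T). \tag{2.1}$$

Thus $\Gamma(T\mid C)\ge0$ is the gain from adding the terms $T$ to the model $C$. For one group of individuals, $\phi_t(v)=\sum_i(Y_{it}-v)^2$ gives least squares. Quantile, Huber and logistic losses are also included.

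**Theorem 2.1.** *Suppose that Assumption A holds. Let $C,L,M,R$ be disjoint subsets of $[q]$ with $L<M<R$, and let $S\subset L\cup M\cup R$ satisfy $|S|\le|M|+1$.*

*(i) Every $f\in E_{C\cup S}$ can be written as $f=g+h$, where*

$$g\in E_{C\cup L\cup M},\qquad h\in E_{C\cup M\cup R},\qquad g(t)h(t)\ge0\ \text{ for all }t.$$

*(ii) For every loss of the form (2.1),*

$$\Gamma(S\mid C)\le\Gamma(L\cup M\mid C)+\Gamma(M\cup R\mid C). \tag{2.2}$$

We call $M$ a separator. Its required size does not depend on the size or position of $C$, and this is what allows (2.2) to be used recursively. For least squares with $C=\emptyset$, the inequality reads $P_S\preceq P_{L\cup M}+P_{M\cup R}$.

**Example 2.1.** Let $z_j(t)=t^{j-1}$ and $t_l=1+\epsilon l$. Fix $2\le s\le\min(p,q)$, and use the loss $\|y-f\|^2$, where $y$ is the discrete orthogonal polynomial of degree $s-1$ in $l$.

Any $k$ distinct powers have a nonzero Wronskian at $1$. Their span therefore has a basis $(t-1)^i+O(|t-1|^k)$, $0\le i<k$. Hence, for $|J|\le p$, the space $E_J$ tends to the polynomials in $l$ of degree less than $|J|$ as $\epsilon\to0$.

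In the limit, every set of fewer than $s$ terms has gain zero, while every set of $s$ terms has gain $\|y\|^2$. For fixed positive tuning parameters and small $\epsilon$, penalized forward selection thus stops at the empty model, and zero is a local minimizer of the SCAD criterion. The example also shows that the size of the separator in (2.2) must grow linearly with $|S|$.

## 3. Calculation of a near-best subset

The procedure has an inner search and an outer loop. The inner search uses a price $\eta>0$ per column. Its arguments are a current model $C$, a set $J$ of available columns disjoint from $C$, a bound $k\in\{1,2,4,\dots\}$ on the size of a separator, and an integer $d\ge0$ with $|J|<2^d$.

**Search$(C,J,k,d)$.**

*Step 1.* If $J=\emptyset$, return $\emptyset$. Otherwise start a list of candidates with $\emptyset$.

*Step 2.* For each $k'=1,2,4,\dots,k$, partition $J$ into $J_1<M<J_2$ with $|M|=\min(k',|J|)$ and $|J_1|=\lfloor(|J|-|M|)/2\rfloor$. Compute

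$$T_1=\mathrm{Search}(C\cup M,J_1,k',d-1),\qquad T_2=\mathrm{Search}(C\cup M\cup T_1,J_2,k',d-1),$$

and add $M\cup T_1\cup T_2$ to the list.

*Step 3.* Return a candidate $T$ that maximizes $d\,\Gamma(T\mid C)-\eta|T|$.

Ties are broken by a fixed rule. The bound $k$ is dyadic and never increases along a branch, which keeps the number of calls polynomial.

Given a penalty $\lambda>0$, put

$$D=\lfloor\log_2q\rfloor+1,\qquad H=\left\lceil\log_2\{2+Q(\emptyset)/\lambda\}\right\rceil.$$

The outer loop starts from $C=\emptyset$ and visits the levels $\gamma=2^{H-1}\lambda,\dots,2\lambda,\lambda$ in this order. At level $\gamma$, it sets $\eta=D\gamma$ and computes

$$T=\mathrm{Search}(C,[q]\setminus C,2^D,D).$$

If $\Gamma(T\mid C)>\gamma|T|$, it replaces $C$ by $C\cup T$ and repeats. Otherwise the level ends. Let $\hat C$ be the model at the end of the last level.

**Theorem 3.1.** *Under Assumption A, for every loss of the form (2.1) and every $\lambda>0$,*

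$$Q(\hat C)+\lambda|\hat C|\le\min_{S\subset[q]}\left\{Q(S)+6HD^2\lambda|S|\right\}. \tag{3.1}$$

*The procedure evaluates $Q$ at most $O(q^3(q+H))$ times.*

The coefficient of $Q(S)$ in (3.1) is one, and the procedure does not need to know $|S|$. For least squares, each evaluation of $Q$ is an ordinary regression, so the number of arithmetic operations is polynomial in $p$, $q$ and $H$. The result can also be stated for a prescribed accuracy.

**Corollary 3.2.** *In the setting of Theorem 3.1, suppose that some set of $s\ge1$ columns has $Q(S)\le\delta$, where $0<\delta\le Q(\emptyset)$. Given $s$, $\delta$ and $0<\epsilon\le1$, one can choose $\lambda$ so that*

$$Q(\hat C)\le(1+\epsilon)\delta,\qquad |\hat C|=O\!\left(\frac{sD^2}{\epsilon}\log\frac{2qQ(\emptyset)}{\epsilon\delta}\right).$$

## 4. Weighted least squares estimation and the oracle property

We now select explanatory variables and profile terms together. Write $Y=\mu+\mathcal E$, where the mean $\mu$ need not have the form in (1.1). For a working covariance matrix $V$, let $\|A\|_V^2=\operatorname{tr}(AV^{-1}A^\top)$. A model is now a set $S\subset[m]\times[q]$, with rows $S_i=\{j:(i,j)\in S\}$, and

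$$\mathrm{RSS}(S)=\min_{\operatorname{supp}\Theta\subset S}\|Y-X\Theta Z^\top\|_V^2.$$

**Assumption B.** The columns $x_i$ of $X$ have norm at most one. For some $\rho\in(0,1]$ and some integer $k_0$, we have $\|Xv\|^2\ge\rho\|v\|^2$ whenever $v$ has at most $k_0$ nonzero entries.

**Assumption C.** We have $I\preceq V\preceq\kappa I$, and $\mathrm E\exp\{\operatorname{tr}(U^\top\mathcal E)\}\le\exp\{\operatorname{tr}(UVU^\top)/2\}$ for every $n\times p$ matrix $U$.

The moment condition holds if the rows of $\mathcal E$ are independent $N(0,\Sigma)$ with $\Sigma\preceq V$. Rescaling the measurements at each time point preserves Assumption A. After such a rescaling, $\kappa$ may be taken as the condition number of the correlation matrix of $V$, so unequal variances cost nothing.

Set $\lambda=60$ and $\nu=\lceil\log m\rceil$, and define $H$ as before with $\mathrm{RSS}(\emptyset)$ in place of $Q(\emptyset)$. Start from the empty model $C$ and the cost $w=0$. At each level $\gamma=2^{H-1}\lambda,\dots,\lambda$, proceed as follows.

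*Step 1.* Let $\hat{\mathcal E}$ be the residual matrix of the weighted least squares fit of $C$, and put $r_i=V^{-1}\hat{\mathcal E}^\top x_i$.

*Step 2.* For each $i$, compute $T^{(i)}=\mathrm{Search}(C_i,[q]\setminus C_i,2^D,D)$ with $\eta=D\gamma$ and the loss $\|r_i-f\|^2$. Denote the gain for this loss by $\Gamma^{(i)}$.

*Step 3.* If $\Gamma^{(i)}(T^{(i)}\mid C_i)>\gamma(|T^{(i)}|+\nu)$ for some $i$, take the first such $i$. Add $T^{(i)}$ to $C_i$, increase $w$ by $|T^{(i)}|+\nu$, and return to Step 1. If there is no such $i$, the level ends.

Let $\hat C$ and $\hat w$ be the final model and cost, and let $\hat\Theta$ be a weighted least squares estimator on $\hat C$. At most $mq$ additions occur, so the number of arithmetic operations is polynomial in $n,m,p,q$ and $H$.

For a nonempty model $S$ with $s$ entries lying in $m_S$ rows, and for $u>0$, define

$$\Lambda=\frac\kappa\rho D(m_S\nu+2Ds),\qquad H_u=\left\lceil\log_2(2+\|\mu\|_V^2+np+u)\right\rceil,\qquad B=45H_u\Lambda+4u+2.$$

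**Theorem 4.1.** *Suppose that Assumptions A–C hold. Fix $S$ and $u$ such that $k_0\ge\min(m,3H_u\Lambda)$. Then, with probability at least $1-3e^{-u}$,*

$$\|X\hat\Theta Z^\top-\mu\|_V^2+8|\hat C|\le3\min_{\operatorname{supp}\Theta\subset S}\|X\Theta Z^\top-\mu\|_V^2+8B.$$

Suppose that $S$ is the true model, $q\ge2$, $\kappa/\rho$ and $u$ are bounded, and $\|\mu\|_V$ is at most polynomial in $np$. The squared error and the number of selected coefficients are then both

$$O\{(m_S\log m+s\log q)\cdot\log q\cdot\log(np)\}.$$

The first factor is the usual bound for exhaustive selection. It cannot be substantially reduced over the class of Assumption A. Indeed, take $Z=I$, orthonormal $X$ and standard normal errors. The minimax risk for $k$-sparse vectors in $\mathbb R^N$ has order $k\log(eN/k)$ [2]. Applied to one column and to $m_S$ rows of $\Theta$, this gives a lower bound of order $m_S\log(em/m_S)+s\log(em_Sq/s)$.

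The working covariance may also be estimated. Suppose that the rows of $\mathcal E$ are independent $N(0,\Sigma)$ with $\Sigma$ positive definite, that (1.1) holds, and that $N=n-\operatorname{rank}X\ge16p$. Let $\Pi$ project onto the column space of $X$. Then $V=4Y^\top(I-\Pi)Y/N$ is independent of $\Pi Y$, and $\Sigma\preceq V\preceq9\Sigma$ with probability at least $1-2e^{-N/32}$ [6]. On this event, after the rescaling described above, Theorem 4.1 applies to $\Pi Y$ conditionally on $V$. For larger $p$, any known bound $\Sigma\preceq\sigma^2I$ can be used, with $\kappa=1$.

To recover the true model, we add one deletion step. Let

$$\tilde C=\{e\in\hat C:\ \mathrm{RSS}(\hat C\setminus\{e\})-\mathrm{RSS}(\hat C)>14\hat w+4u+2\},$$

and let $\tilde\Theta$ be the weighted least squares estimator on $\tilde C$.

**Theorem 4.2** (Oracle property). *Let $\mu=X\Theta_0Z^\top$, and suppose that the conditions of Theorem 4.1 hold with $S=\operatorname{supp}\Theta_0$. Suppose also that*

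$$\|X\Theta Z^\top-\mu\|_V^2>60B \tag{4.1}$$

*for every $\Theta$ whose support has at most $B$ elements and does not contain $S$. Then, with probability at least $1-3e^{-u}$,*

*(i) $\tilde C=S$;*

*(ii) $\tilde\Theta$ equals the weighted least squares estimator computed with $S$ known.*

Part (i) determines the active variables, the active profile terms and, for a polynomial profile, the degree. With normal errors and $V=\Sigma$, the estimator in (ii) is the normally distributed generalized least squares estimator of the true submodel.

## 5. Concluding remarks

For profile matrices satisfying Assumption A, collinearity does not prevent efficient approximate subset selection. The separator inequality holds with constant one for every additive convex loss. It leads to a procedure whose guarantee involves no numerical property of the profile matrix.

The results have several limits.

- The factor $H$ grows with the logarithm of the signal-to-noise ratio. We do not know whether it can be removed.
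- The bounds are uniform over a class of matrices and need not be sharp for a particular $Z$.
- Condition (4.1) is restrictive for nearly interchangeable terms, such as many raw powers on a regular grid. There we guarantee a small model that predicts well, and we do not claim to identify the exact degree.
- For polynomial profiles, we verified Assumption A at positive time points. Shifting the time origin preserves the degree, but changes which coefficients vanish.
- The running time has not been optimized, and no numerical study is reported.

## Appendix

We say that $v$ *conforms* to $f$ if, for every $t$, either $v(t)=0$ or $v(t)f(t)>0$. This relation is transitive, and the vectors conforming to $f$ form a convex cone. If $f=g+h$, then $g$ and $h$ both conform to $f$ exactly when $g(t)h(t)\ge0$ for all $t$. In that case $|g(t)|,|h(t)|\le|f(t)|$.

**Lemma A.1.** *Suppose that Assumption A holds. Let $a<b<c$ be indices outside $K\subset[q]$. Every $f\in E_{K\cup\{a,c\}}$ is a sum $g+h$ of vectors conforming to $f$, with $g\in E_{K\cup\{a,b\}}$ and $h\in E_{K\cup\{b,c\}}$.*

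**Proof.** Put $k=|K|+2$. If $k\ge p$, then $E_{K\cup\{a,b\}}=\mathbb R^p$ and we take $g=f$, $h=0$. Let $k<p$, and assume first that all minors of $Z$ are positive.

The vectors in the $k$-dimensional space $E_{K\cup\{a,c\}}$ that conform to $f$ form a pointed polyhedral cone. Hence $f$ is a sum of vectors on extreme rays of this cone. Each such vector has $k-1$ linearly independent active constraints, so it vanishes at $k-1$ or more time points. By transitivity and addition, it suffices to prove the lemma for these vectors. We may therefore assume that $f$ vanishes on a set $I$ of $k-1$ time points.

For $j<l$ in $\{a,b,c\}$, let $v_{jl}(t)$ be the $k\times k$ determinant formed from the columns $K\cup\{j,l\}$ in increasing order, and from the rows $I$ in increasing order followed by the row $t$. Expansion along the last row shows that $v_{jl}\in E_{K\cup\{j,l\}}$. The vector $v_{jl}$ vanishes on $I$. For $t\notin I$, its sign is

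$$(-1)^{\#\{t'\in I:\ t'>t\}},$$

which does not depend on $j$ or $l$. The vectors of $E_{K\cup\{a,c\}}$ that vanish on $I$ form a line, so $f=\beta v_{ac}$ for some real $\beta$.

Let $\Delta_j>0$ be the minor with rows $I$ and columns $K\cup\{j\}$. We claim that

$$\Delta_bv_{ac}=\Delta_cv_{ab}+\Delta_av_{bc}. \tag{A.1}$$

Move the columns $K$ to the front of every determinant. This multiplies each of the three products by the same sign $\sigma_a\sigma_b\sigma_c$, where $\sigma_j=(-1)^{\#\{i\in K:\,i>j\}}$. Next subtract vectors of $E_K$ from $z_a,z_b,z_c$, so that the resulting vectors $\tilde z_j$ vanish at the first $k-2$ points of $I$. Let $t_*$ be the last point of $I$. Up to a common nonzero factor, the reordered determinants $\Delta_j$ and $v_{jl}(t)$ are then

$$\tilde z_j(t_*)\qquad\text{and}\qquad\tilde z_j(t_*)\tilde z_l(t)-\tilde z_l(t_*)\tilde z_j(t).$$

Substitution verifies (A.1). The vectors $g=\beta(\Delta_c/\Delta_b)v_{ab}$ and $h=\beta(\Delta_a/\Delta_b)v_{bc}$ now have the required properties.

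For the general case we use Whitney's theorem [17,24]: a matrix with nonnegative minors is a limit of matrices $Z^{(N)}$ whose minors are all positive. Every set $J$ of columns has rank $\min(|J|,p)$ in both $Z$ and $Z^{(N)}$, so the projections satisfy $P_J^{(N)}\to P_J$. Decompose $f^{(N)}=P^{(N)}_{K\cup\{a,c\}}f$ as above. The two parts are bounded coordinatewise by $|f^{(N)}|$, and so converge along a subsequence. Their limits $g,h$ lie in the required spaces and satisfy $g+h=f$ and $g(t)h(t)\ge0$. □

**Proof of Theorem 2.1.** (i) We use induction on $|S\setminus M|$. If $S$ misses $R$, take $g=f$. If $S$ misses $L$, take $h=f$.

Otherwise choose $a\in S\cap L$ and $c\in S\cap R$. Since $|S\cap M|\le|S|-2<|M|$, there is some $b\in M\setminus S$. Apply Lemma A.1 with $K=C\cup(S\setminus\{a,c\})$. It writes $f$ as a sum of conforming vectors in $E_{C\cup S'}$ and $E_{C\cup S''}$, where

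$$S'=(S\setminus\{c\})\cup\{b\},\qquad S''=(S\setminus\{a\})\cup\{b\}.$$

Both sets have $|S|$ elements, and both have fewer elements outside $M$ than $S$ has. Split each vector by the induction hypothesis. All four pieces conform to $f$. Adding the two pieces in $E_{C\cup L\cup M}$ gives $g$, and adding the other two gives $h$.

(ii) Take any $f_0\in E_C$ and $f_1\in E_{C\cup S}$, and write $f_1-f_0=g+h$ as in (i). Since $g(t)h(t)\ge0$, convexity gives

$$\phi_t(f_0(t)+g(t))+\phi_t(f_0(t)+h(t))\le\phi_t(f_0(t))+\phi_t(f_1(t)).$$

Sum over $t$ and take the infimum over $f_0$ and $f_1$. We obtain

$$Q(C\cup L\cup M)+Q(C\cup M\cup R)\le Q(C)+Q(C\cup S),$$

which is (2.2). □

**Lemma A.2.** *Under Assumption A, the set $T=\mathrm{Search}(C,J,k,d)$ satisfies*

$$d\,\Gamma(T\mid C)-\eta|T|\ge\Gamma(S\mid C)-2d\eta|S|$$

*for every $S\subset J$ with $|S|\le k$.*

**Proof.** We use induction on $d$. It is enough to exhibit one candidate that satisfies the inequality. If $S=\emptyset$, the empty candidate does. This covers $d=0$.

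Otherwise let $k'$ be the least power of two with $k'\ge|S|$. Then $k'\le k$, and the corresponding separator has $|M|\le k'<2|S|$. If $M=J$, the candidate $J$ contains $S$ and satisfies the inequality. This covers $d=1$.

In the remaining case, $d\ge2$ and $|M|=k'\ge|S|$. Put $L=S\cap J_1$ and $R=S\cap J_2$, and write

$$\Gamma_0=\Gamma(M\mid C),\qquad\Gamma_1=\Gamma(T_1\mid C\cup M),\qquad\Gamma_2=\Gamma(T_2\mid C\cup M\cup T_1).$$

By (2.2) and the monotonicity of $Q$,

$$\begin{aligned}\Gamma(S\mid C)&\le\Gamma(M\cup L\mid C)+\Gamma(M\cup T_1\cup R\mid C)\\&=2\Gamma_0+\Gamma_1+\Gamma(L\mid C\cup M)+\Gamma(R\mid C\cup M\cup T_1).\end{aligned}$$

Since $|L|,|R|\le k'$, the induction hypothesis applies to the last two terms. Hence

$$\begin{aligned}\Gamma(S\mid C)&\le2\Gamma_0+d\Gamma_1+(d-1)\Gamma_2-\eta(|T_1|+|T_2|)+2(d-1)\eta|S|\\&\le d(\Gamma_0+\Gamma_1+\Gamma_2)-\eta(|M|+|T_1|+|T_2|)+2d\eta|S|.\end{aligned}$$

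The candidate $M\cup T_1\cup T_2$ has gain $\Gamma_0+\Gamma_1+\Gamma_2$, so it satisfies the inequality. □

The next lemma applies to both outer loops.

**Lemma A.3.** *Consider a process with states $(Q,w)$ that starts at $(Q_0,0)$, where $Q_0\le2^H\lambda$, and visits the levels $\gamma=2^{H-1}\lambda,\dots,\lambda$. Suppose that each step at level $\gamma$ increases $w$, and decreases $Q$ by at least $\gamma$ times that increase. Let $0\le Q_*\le Q_0$ and $\Lambda\ge1$. Assume that $Q-Q_*\le\gamma\Lambda$ whenever level $\gamma$ ends with $w\le2H\Lambda$. Then the final state satisfies*

$$Q+\lambda w\le Q_*+3H\Lambda\lambda.$$

**Proof.** Call a state *early* if $Q\ge Q_*$. We claim that if the $i$th level $\gamma$ begins in an early state $(Q',w')$, then

$$Q'-Q_*\le2\gamma\Lambda,\qquad w'\le2(i-1)\Lambda. \tag{A.2}$$

This holds for $i=1$. Suppose that it holds for $i$ and that this level ends in an early state. During the level, $w$ has increased by at most $(Q'-Q_*)/\gamma\le2\Lambda$. Thus $w\le2i\Lambda$, and the hypothesis gives $Q-Q_*\le\gamma\Lambda$. This is (A.2) for the next level.

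If the final state is early, the same argument gives $Q+\lambda w\le Q_*+(2H+1)\Lambda\lambda$.

Otherwise some level $\gamma$ begins in an early state $(Q',w')$ and ends in a state $(Q'',w'')$ with $Q''<Q_*$. Since $\lambda\le\gamma$,

$$\lambda(w''-w')\le\frac\lambda\gamma(Q'-Q'')\le2\Lambda\lambda+Q_*-Q''.$$

Together with (A.2), this gives $Q''+\lambda w''\le Q_*+2H\Lambda\lambda$. No later step increases $Q+\lambda w$. □

**Proof of Theorem 3.1.** Each addition decreases $Q(C)+\lambda|C|$, which settles the case $S=\emptyset$. Let $S\ne\emptyset$. When level $\gamma$ ends, the last search has returned a set $T$ with $D\Gamma(T\mid C)-D\gamma|T|\le0$. Lemma A.2 then yields

$$Q(C)-Q(S)\le\Gamma(S\setminus C\mid C)\le2D^2\gamma|S|.$$

Now (3.1) follows from Lemma A.3 with $w=|C|$, $Q_*=Q(S)$ and $\Lambda=2D^2|S|$.

Within one search, a call at recursion depth $j\le D$ is specified by $j$ choices of side and a nonincreasing sequence of $j$ values from $\{1,2,4,\dots,2^D\}$. The number of calls is therefore at most

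$$\sum_{j=0}^D2^j\binom{D+j}{j}\le2^D\sum_{j=0}^D4^j=O(q^3).$$

The number of evaluations of $Q$ is at most a constant multiple of this. The outer loop makes at most $q$ successful and $H$ unsuccessful searches. □

**Proof of Corollary 3.2.** Let $\lambda$ be the largest number of the form $2^j$, $j\in\mathbb Z$, for which $6HD^2s\lambda\le\epsilon\delta$. Since $H$ is nonincreasing in $\lambda$, maximality gives $1/\lambda\le12HD^2s/(\epsilon\delta)$. By (3.1), $Q(\hat C)+\lambda|\hat C|\le(1+\epsilon)\delta$, and hence $|\hat C|\le24HD^2s/\epsilon$. Finally,

$$H\le1+\log_2\{2+12HD^2sQ(\emptyset)/(\epsilon\delta)\}$$

and $D^2s\le q^3$, so $H=O(\log\{2qQ(\emptyset)/(\epsilon\delta)\})$. □

**Proof of Theorem 4.1.** The proof has three parts.

*Part 1: the optimization error.* Suppose that $H\le H_u$. The normal equations give $P_{C_i}r_i=0$, so $\Gamma^{(i)}(T\mid C_i)=\|P_{C_i\cup T}r_i\|^2$. Adding $x_if^\top$ to the fitted mean, with $f=P_{C_i\cup T}r_i$, decreases the criterion by

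$$2\langle r_i,f\rangle-\|x_i\|^2f^\top V^{-1}f\ge\Gamma^{(i)}(T\mid C_i).$$

Thus each addition at level $\gamma$ decreases RSS by at least $\gamma$ times its cost.

Suppose that level $\gamma$ ends with $w\le2H\Lambda$. By the stopping rule and Lemma A.2,

$$\|P_{C_i\cup S_i}r_i\|^2\le\gamma(D\nu+2D^2|S_i|)\quad\text{for every }i.$$

The left side is zero if $S_i=\emptyset$. The model $C\cup S$ occupies at most $\min(m,w+m_S)\le k_0$ rows. Let $F$ range over the $m\times p$ matrices with rows $f_i\in E_{C_i\cup S_i}$. Assumptions B and C give $\|XF\|_V^2\ge(\rho/\kappa)\sum_i\|f_i\|^2$. Consequently,

$$\begin{aligned}\mathrm{RSS}(C)-\mathrm{RSS}(S)&\le\mathrm{RSS}(C)-\mathrm{RSS}(C\cup S)\\&=\max_F\Big\{2\sum_i\langle r_i,f_i\rangle-\|XF\|_V^2\Big\}\\&\le\frac\kappa\rho\sum_i\|P_{C_i\cup S_i}r_i\|^2\le\gamma\Lambda.\end{aligned}$$

Lemma A.3 now gives

$$\mathrm{RSS}(\hat C)+60\hat w\le\mathrm{RSS}(S)+180H_u\Lambda. \tag{A.3}$$

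*Part 2: the noise.* Define families of sets recursively. The family $\mathcal T(J)$ consists of $\emptyset$ and all sets $M\cup T_1\cup T_2$, where $J_1<M<J_2$ is the partition of $J$ in Step 2 of Search with any size $|M|\ge1$, and $T_l\in\mathcal T(J_l)$. Whatever the data, a search on $J$ returns a member of $\mathcal T(J)$. There is one partition for each size of $M$, so induction on $|J|$ gives

$$\sum_{T\in\mathcal T(J)}8^{-|T|}\le1+4\sum_{j\ge1}8^{-j}\le2.$$

Since $e^{-3}<1/16$, the sum of $e^{-3|T|}$ over the nonempty members is at most $1/2$.

A *history* $\omega$ is a finite sequence of additions $(i,T)$, starting from the empty model, in which each $T$ is a nonempty member of $\mathcal T([q]\setminus C_i)$ for the current model $C$. Let $w(\omega)$ be its total cost. Because $me^{-3\nu}\le1$,

$$\sum_\omega e^{-3w(\omega)}\le\sum_{j\ge0}2^{-j}=2. \tag{A.4}$$

From now on, projections of $n\times p$ matrices are orthogonal for $\|\cdot\|_V$. Let $P$ be a fixed projection of rank $r$, and let $G$ be an independent standard Gaussian element of this inner product space. By Assumption C,

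$$\mathrm E\,e^{\|P\mathcal E\|_V^2/4}=\mathrm E\,e^{\langle PG,\mathcal E\rangle_V/\sqrt2}\le\mathrm E\,e^{\|PG\|_V^2/4}=2^{r/2}. \tag{A.5}$$

Let $\mu_S$ be the projection of $\mu$ on the mean space of model $S$. Let $P_\omega$ project onto the span of $\mu_S$ and the mean space of the model produced by $\omega$. Its rank is at most $w(\omega)+1$. By (A.4), (A.5) and Markov's inequality, with probability at least $1-2e^{-u}$,

$$\|P_\omega\mathcal E\|_V^2\le14w(\omega)+4u+2\quad\text{for all }\omega. \tag{A.6}$$

Similarly, $\|\mathcal E\|_V^2\le2np+4u$ with probability at least $1-e^{-u}$. Since $\mathrm{RSS}(\emptyset)\le2\|\mu\|_V^2+2\|\mathcal E\|_V^2$, this implies $H\le H_u$. We work on the intersection of these two events.

*Part 3: the risk.* Let $\hat\mu=X\hat\Theta Z^\top$, and let $\omega$ be the realized history. From (A.3) and $\mathrm{RSS}(S)\le\|Y-\mu_S\|_V^2$,

$$\|\hat\mu-\mu\|_V^2+60\hat w\le\|\mu_S-\mu\|_V^2+180H_u\Lambda+2\langle\mathcal E,\hat\mu-\mu_S\rangle_V.$$

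Since $\hat\mu-\mu_S$ lies in the range of $P_\omega$, the last term is at most

$$\tfrac12\|\hat\mu-\mu\|_V^2+\tfrac12\|\mu_S-\mu\|_V^2+4\|P_\omega\mathcal E\|_V^2.$$

Inserting (A.6) and rearranging gives

$$\|\hat\mu-\mu\|_V^2+8\hat w\le3\|\mu_S-\mu\|_V^2+8B. \tag{A.7}$$

The theorem follows because $|\hat C|\le\hat w$. □

**Proof of Theorem 4.2.** We work on the same event. Here $\mu_S=\mu$, so (A.7) gives $|\hat C|\le\hat w\le B$ and $\|\hat\mu-\mu\|_V^2\le8B$. Condition (4.1) therefore forces $S\subset\hat C$.

Put $\tau=14\hat w+4u+2$, so that $\tau\le15B$. For $e\in\hat C$, let $P_e$ be the difference of the projections on the mean spaces of $\hat C$ and $\hat C\setminus\{e\}$. Then

$$\mathrm{RSS}(\hat C\setminus\{e\})-\mathrm{RSS}(\hat C)=\|P_eY\|_V^2,$$

and $\|P_e\mathcal E\|_V^2\le\tau$ by (A.6).

If $e\notin S$, then $P_e\mu=0$, and $e$ is deleted. If $e\in S$, then $\|P_e\mu\|_V$ is the distance from $\mu$ to the mean space of $\hat C\setminus\{e\}$. By (4.1), this distance exceeds $\sqrt{60B}\ge2\sqrt\tau$. Hence $\|P_eY\|_V>\sqrt\tau$, and $e$ is retained. This proves (i), and (ii) follows from the definition of $\tilde\Theta$. □
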